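# A Sharp Semi-continuity Theorem for Functions Subharmonic on a Family of Planes

Claude

*Autonomous unpublished manuscript*

Let $G$ be a family of $k$-dimensional subspaces of $\mathbb R^n$, $1\le k<n$, and let $u$ be subharmonic on every plane parallel to a member of $G$. Must $u$ be upper semi-continuous? Let $M$ be an orbit of $k$-planes under a compact group of orthogonal maps which is transitive on the unit sphere. Examples are the complex and the quaternionic lines and the special Lagrangian, associative, coassociative and Cayley planes. We prove that the answer is yes for every Borel set $G\subset M$ of Hausdorff dimension greater than $\dim M-1$, with no boundedness or measurability assumed of $u$. For each such $M$ the answer is no for some compact $G\subset M$ of dimension $\dim M-1$. As an application, a Borel function on an open subset of a complex Fréchet space is plurisubharmonic as soon as it is subharmonic on every complex line.

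## INTRODUCTION

Let $\Omega$ be open in $\mathbb R^n$ and let $G$ be a family of $k$-dimensional linear subspaces, $1\le k<n$. We call $u:\Omega\to[-\infty,\infty)$ *$G$-subharmonic* if its restriction to $\Omega\cap(x+P)$ is subharmonic for all $x\in\Omega$, $P\in G$. Such a function is upper semi-continuous on each of these planes. The semi-continuity problem is to decide whether it is upper semi-continuous on $\Omega$. If this is so for all $\Omega$ and $u$, we call $G$ a *test family*.

Our starting point is a result of Noll [N, Theorem 4] on convex functions.

(1) A convex function $\varphi:E\to\mathbb R\cup\{\infty\}$ on a Fréchet space is lower semi-continuous if it is so on every line, provided it has Borel majorants on $\sigma$-pseudo-complete subsets $C,D$ of its domain with $C-D$ absorbing.

When lines are replaced by planes, convexity becomes subharmonicity, and the relevant property is upper semi-continuity. It is part of the definition of plurisubharmonic functions and of their quaternionic and octonionic analogues [A₁, A₂]. For closed $G$, the $G$-plurisubharmonic functions of Harvey and Lawson are exactly the upper semi-continuous $G$-subharmonic functions [HL₂]. The classical way to derive this property is due to Lelong [L] and Avanissian [Av].

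(2) A separately subharmonic function is upper semi-continuous if it is locally bounded above.

Arsove [Ar] and Armitage and Gardiner [AG], among others, replaced the bound by integrability conditions. Wiegerinck [W] showed that some condition is needed.

(3) The two coordinate axes of $\mathbb C^2$ do not form a test family.

Whether all complex lines together form a test family is an old question. It is discussed in [KMR], where a uniform boundedness principle for continuous plurisubharmonic functions is proved. That question is the simplest case of our theorem. Our concern is with planes of arbitrary dimension, where complex analysis is not available, and with how few planes suffice.

Call $M$ *isotropic* if it is the orbit of a $k$-plane under a closed subgroup of $O(n)$ which is transitive on the unit sphere. Our main result is the following.

(4) If $M$ is isotropic, every Borel set $G\subset M$ with $\dim G>\dim M-1$ is a test family. Some compact $G\subset M$ with $\dim G=\dim M-1$ is not.

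In particular, upper semi-continuity follows from subharmonicity on the planes in the complex, quaternionic, octonionic, Lagrangian, special Lagrangian, associative, coassociative and Cayley geometries. In each of them a suitable null set of directions is already enough. We also obtain a complex counterpart of (1).

(5) A Borel function on an open subset of a complex Fréchet space is upper semi-continuous if it is subharmonic on every complex line.

In contrast with (1), a Borel majorant does not suffice here, not even a constant one.

The idea behind (4) is as follows. By the maximum principle, a set $\{u>j\}$ has dimension at least one in each $G$-plane that it meets. So its dimension exceeds that of its projections along $G$ by at least one. For a large family $G$, however, a typical projection either loses less than one dimension or has positive measure. Alternating these two facts, we bound the measure of many projections from below, independently of $j$. This is impossible for all $j$ if $u$ is locally bounded above on each plane.

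Section 1 introduces ample families and shows that the families in the first part of (4) are ample. Section 2 contains the estimate for projections. In Section 3 we prove a boundedness theorem which uses only the maximum principle, and then statement (4). Section 4 treats Fréchet spaces.

## NOTATIONS AND PRELIMINARIES

Throughout, $1\le k<n$ and $m=n-k$. Subharmonic functions may be identically $-\infty$ on components. In one variable they are the convex functions. For a $k$-plane $P$, we denote by $\Pi_P$ and $Q_P$ the orthogonal projections onto $P$ and $P^\perp$. The Grassmannian carries the metric $\|\Pi_P-\Pi_{P'}\|$, and $\dim$ is Hausdorff dimension. A *$G$-plane* is a set $x+P$ with $P\in G$. We write $B$ for the open unit ball of $\mathbb R^n$, and
$$S(x,P,r)=\{x+y: y\in P,\ |y|=r\}.$$
Lebesgue measure in a Euclidean space, in particular in $P^\perp$, is written $|\cdot|$.

Analytic sets are universally measurable, and a Borel subset of a product of Polish spaces has a universally measurable selection over its projection (Jankov–von Neumann; see [K, 18.1, 21.10]). If $A\subset\mathbb R^n$ is Borel, then $Q_PA$ and $\{(P,x):x\in A+P,\ |\Pi_Px|\le1\}$ are analytic. By Fubini's theorem, $P\mapsto|Q_PA|$ is therefore universally measurable.

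Let $\mu$ be a compactly supported Borel probability measure on a $d$-dimensional Euclidean space. We put $\hat\mu(\xi)=\int e^{-2\pi i\langle x,\xi\rangle}d\mu(x)$ and
$$I_t(\mu)=\iint|x-y|^{-t}\,d\mu(x)\,d\mu(y),\qquad J_t(\mu)=\int|\hat\mu(\xi)|^2(1+|\xi|)^{t-d}\,d\xi .$$
We need two standard facts.

(i) If $0<t<d$, then $J_t(\mu)\le CI_t(\mu)$ and $I_t(\mu)\le C(1+J_t(\mu))$, where $C=C(t,d)$.

(ii) If $t\ge d$, then $|X|\ge1/J_t(\mu)$ for every analytic set $X$ with $\mu(X)=1$.

Fact (i) follows from the identity $I_t(\mu)=c(t,d)\int|\hat\mu|^2|\xi|^{t-d}d\xi$ [M, Lemma 12.12]. In (ii), if $J_t(\mu)<\infty$, Plancherel's theorem gives a density $f$ with $\|f\|_2^2\le J_t(\mu)$, and $1=\int_Xf\le|X|^{1/2}\|f\|_2$.

## 1. *Ample Families of Planes*

**DEFINITION 1.** A family $G$ of $k$-planes is *ample* if there are a Borel probability measure $\gamma$ on a compact subset of $G$, a number $s\in(k-1,k)$ and a constant $C_0$ such that
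$$\gamma\{P:|\Pi_P\xi|\le\delta\}\le C_0\delta^s$$
for all unit vectors $\xi\in\mathbb R^n$ and all $\delta>0$.

The planes of an ample family span $\mathbb R^n$, since a unit vector orthogonal to all of them would violate this inequality for small $\delta$.

**PROPOSITION 1.** *Let $M$ be isotropic. Then every Borel set $G\subset M$ with $\dim G>\dim M-1$ is ample.*

*Proof.* Write $M=HP_0$ and $d=\dim M$. The orbit $M$ is a compact manifold. The image $\omega$ of the Haar probability measure of $H$ is its normalized volume, so balls of radius $\delta\le1$ in $M$ have measure at least $c\delta^d$.

Fix a unit vector $\xi$ and let $T_\delta=\{P\in M:|\Pi_P\xi|\le\delta\}$. We have $|\Pi_{hP_0}\xi|=|\Pi_{P_0}h^{-1}\xi|$, and by transitivity $h^{-1}\xi$ is uniformly distributed on the sphere. Hence $\omega(T_\delta)\le C\delta^k$, with $C$ independent of $\xi$.

For $\delta\le1$ take a maximal $\delta$-separated subset of $T_\delta$. The open balls of radius $\delta/2$ about its points are disjoint and lie in $T_{2\delta}$. Thus $T_\delta$ is covered by at most $C\delta^{k-d}$ balls of radius $\delta$.

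Choose $\beta$ with $d-1<\beta<\dim G$. By Frostman's lemma [M, Theorem 8.8], some probability measure $\gamma$ on a compact subset of $G$ gives mass at most $C\delta^\beta$ to each ball of radius $\delta$. Then $\gamma(T_\delta)\le C_0\delta^s$ with $s=k-d+\beta\in(k-1,k)$. For $\delta>1$ it suffices to take $C_0\ge1$. ∎

**EXAMPLE 1.** Let $N\ge2$. The following families are isotropic under the groups indicated (see [HL₁, A₂]):

- the complex $p$-planes, $1\le p<N$, and the Lagrangian planes in $\mathbb C^N$, under $U(N)$;
- the special Lagrangian planes in $\mathbb C^N$, under $SU(N)$;
- the quaternionic lines in $\mathbb H^N$, under $Sp(N)$;
- the octonionic lines in $\mathbb O^2$, under $Spin(9)$;
- the associative and the coassociative planes in $\mathbb R^7$, under $G_2$;
- the Cayley planes in $\mathbb R^8$, under $Spin(7)$.

For instance, a Borel set of complex lines is ample if its dimension exceeds $2N-3$. A Borel set of quaternionic lines is ample if its dimension exceeds $4N-5$.

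## 2. *Projection Theorem*

In this section $G$ is ample, with $\gamma,s,C_0$ as in Definition 1. We put $\varepsilon=s-(k-1)$, so that $0<\varepsilon<1$.

**DEFINITION 2.** A set $A\subset B$ is *$G$-concave* if it meets $S(x,P,r)$ whenever $x\in A$, $P\in G$ and $0<r<1-|x|$.

**THEOREM 1.** *There is $c>0$, depending only on $n,k,s,C_0$, such that every $G$-concave Borel set $A\subset B$ with $0\in A$ satisfies*
$$\gamma\{P:|Q_PA|\ge c\}\ge\tfrac12 .$$

The proof rests on two lemmas. The first says that projecting loses at most $1-\varepsilon$ dimensions. It is a form of the Fourier estimate of Falconer [F] and of Peres and Schlag [PS], and we include the proof.

**LEMMA 1.** *Let $a>0$. For every probability measure $\mu$ on $B$,*
$$\int J_a(Q_P\mu)\,d\gamma(P)\le C\,J_{a+1-\varepsilon}(\mu),$$
*where $Q_P\mu$ is the image measure on $P^\perp$ and $C=C(a,n,k,s,C_0)$.*

*Proof.* The Fourier transform of $Q_P\mu$ is the restriction of $\hat\mu$ to $P^\perp$. Fix $\phi\in C_c^\infty(\mathbb R^n)$ with $\phi=1$ on $B$. Then $\hat\mu=\hat\mu*\hat\phi$, and so
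$$|\hat\mu(\zeta)|^2\le\|\hat\phi\|_1\int_{\mathbb R^n}|\hat\mu(\xi)|^2\,|\hat\phi(\zeta-\xi)|\,d\xi .$$
Put $b=a-m$. We have $(1+|\zeta|)^b\le(1+|\xi|)^b(1+|\zeta-\xi|)^{|b|}$. Since $\hat\phi$ decreases rapidly, for $\zeta\in P^\perp$ we also have
$$|\hat\phi(\zeta-\xi)|(1+|\zeta-\xi|)^{|b|}\le C(1+|\zeta-Q_P\xi|)^{-m-1}(1+|\Pi_P\xi|)^{-k-1}.$$
Integration over $\zeta\in P^\perp$ gives
$$J_a(Q_P\mu)\le C\int_{\mathbb R^n}|\hat\mu(\xi)|^2(1+|\xi|)^b(1+|\Pi_P\xi|)^{-k-1}\,d\xi .$$
For $\xi\ne0$, ampleness yields
$$\int(1+|\Pi_P\xi|)^{-k-1}d\gamma(P)\le\sum_{i\ge0}2^{-i(k+1)}\,\gamma\{P:|\Pi_P\xi|\le2^{i+1}\}\le C|\xi|^{-s}.$$
The left side is also at most $1$, hence at most $C(1+|\xi|)^{-s}$. The lemma follows, since $b-s=(a+1-\varepsilon)-n$. ∎

The second lemma says that a whole dimension can be regained inside a concave set.

**LEMMA 2.** *Let $A\subset B$ be a $G$-concave Borel set, let $P\in G$, and let $R\ge0$, $\eta>0$, $R+\eta\le1$. For every probability measure $\mu$ on $A\cap\{|x|\le R\}$ there is a probability measure $\mu'$ on $A\cap\{|x|\le R+\eta\}$ such that*
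$$I_t(\mu')\le\frac{2}{(1-t)\eta}\quad(0<t<1),\qquad I_{a+1}(\mu')\le\frac{2(a+1)}{a\eta}\,I_a(Q_P\mu)\quad(a>0).$$

*Proof.* For $x\in A$ with $|x|\le R$ and for $0<r<\eta$, select
$$y(x,r)\in A\cap S(x,P,r)$$
in a universally measurable way. Let $\mu'$ be the image of $\mu\otimes\eta^{-1}dr$ under $y$. Since $Q_Py(x,r)=Q_Px$, we have $Q_P\mu'=Q_P\mu$.

Fix $x$ and $z\in\mathbb R^n$, and put $r_0=|z-x|$, $\rho=|Q_Px-Q_Pz|$. Then
$$|y(x,r)-z|\ge\max\{\rho,|r-r_0|\}.$$
Consequently $\int_0^\eta|y(x,r)-z|^{-t}dr$ is at most $2/(1-t)$ when $0<t<1$. When $t=a+1$ it is at most
$$\int_{\mathbb R}\max\{\rho,|r|\}^{-a-1}dr=\frac{2(a+1)}a\,\rho^{-a}.$$
Now divide by $\eta$ and integrate with respect to $d\mu(x)\,d\mu'(z)$. ∎

*Proof of Theorem 1.* Put
$$a_j=(j+\tfrac12)\varepsilon,\qquad t_j=a_j+1-\varepsilon .$$
Then $0<t_0<1$ and $t_{j+1}=a_j+1$. Let $q$ be the least integer with $a_q\ge m$, and let $\eta=1/(q+1)$. For $j\le q$ we have $0<t_j<m+1\le n$.

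We construct probability measures $\mu_0,\dots,\mu_q$, with $\mu_j$ carried by $A\cap\{|x|\le(j+1)\eta\}$, such that $I_{t_j}(\mu_j)\le K_j$. All constants depend only on $n,k,s,C_0$.

Lemma 2, applied to the point mass at $0$ and any $P\in G$, provides $\mu_0$. Given $\mu_j$, fact (i) and Lemma 1 show that
$$\int J_{a_j}(Q_P\mu_j)\,d\gamma(P)\le K_j'. \tag{$*$}$$
If $j<q$, choose $P\in G$ with $J_{a_j}(Q_P\mu_j)\le K_j'$. Since $0<a_j<m$, fact (i) bounds $I_{a_j}(Q_P\mu_j)$. Lemma 2, applied with this $P$, provides $\mu_{j+1}$.

Finally, $(*)$ for $j=q$ shows that $J_{a_q}(Q_P\mu_q)\le2K_q'$ on a set of planes of $\gamma$-measure at least $\frac12$. The measure $Q_P\mu_q$ is carried by $Q_PA$, and $a_q\ge m$. By fact (ii), these planes satisfy $|Q_PA|\ge1/(2K_q')$. ∎

## 3. *Semi-continuity Theorem*

We first prove a boundedness theorem in which no differential inequality occurs.

**THEOREM 2.** *Let $G$ be ample, let $\Omega\subset\mathbb R^n$ be open, and let $u:\Omega\to[-\infty,\infty)$ be Borel. Suppose that*

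(a) *$u$ is bounded above on every compact subset of $\Omega$ which lies in a $G$-plane;*

(b) *$u(x)\le\sup_{S(x,P,r)}u$ whenever $P\in G$, $r>0$ and $x+r\bar B\subset\Omega$.*

*Then $u$ is locally bounded above.*

*Proof.* Suppose not. After a translation and a dilation we may assume that $2\bar B\subset\Omega$ and that there are $x_j\in B$ with $u(x_j)>j$. Let
$$A_j=\{x\in2\bar B:u(x)>j\}.$$
By (b), the Borel set $(A_j-x_j)\cap B$ is $G$-concave, and it contains $0$. Theorem 1 gives
$$\gamma\{P:|Q_PA_j|\ge c\}\ge\tfrac12\qquad\text{for all }j.$$
For fixed $P\in G$, the sets $Q_PA_j$ are bounded and decreasing, and by (a) their intersection is empty. Thus $|Q_PA_j|\to0$ for every $P\in G$, and hence in $\gamma$-measure. This is a contradiction. ∎

For subharmonic functions, measurability is automatic. The first part of the next lemma extends Arsove's two-variable lemma [Ar, Lemma 1]. The second part is statement (2).

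**LEMMA 3.** *Let $U_1,\dots,U_q$ be open Euclidean balls, and let $v:U_1\times\dots\times U_q\to[-\infty,\infty)$ be subharmonic in each of its $q$ variables separately. Then $v$ is Borel. If $v$ is bounded above, it is upper semi-continuous.*

*Proof.* Put $f=\arctan v$, with $\arctan(-\infty)=-\pi/2$. In each variable separately, $f$ is upper semi-continuous and equals at every point the limit of its means over shrinking balls. Where $v=-\infty$, this follows from semi-continuity. At a point $x$ where $v$ is finite, semi-continuity and the mean value inequality show that the means of $|v-v(x)|$ in that variable tend to $0$.

We prove by induction on $q$ that $f$ is Borel. The case $q=1$ is clear. Write the variables as $(x,z)$ with $z\in U_q$. By induction, $f(\cdot,z)$ is Borel for each $z$. For small radii $r=(r_1,\dots,r_{q-1})$, let $F_r(x,z)$ be the mean of $f(\cdot,z)$ over the product of the balls with centres $x_i$ and radii $r_i$.

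Since $f$ is bounded, $F_r$ is continuous in $x$, uniformly with respect to $z$. By Fatou's lemma it is upper semi-continuous in $z$. Hence it is jointly upper semi-continuous. Now let $r_1,\dots,r_{q-1}$ tend to $0$ along sequences, one after the other. By Fubini's theorem and dominated convergence, the iterated pointwise limit is $f$. So $f$, and therefore $v$, is Borel.

Suppose $v$ is bounded above, and let $v_l=\max\{v,-l\}$. The means of $v_l$ over products of $q$ balls are continuous functions of the centre. They majorize $v_l$, and their iterated limit is $v_l$. Thus $v_l$ is locally an infimum of continuous functions, and $v=\inf_lv_l$ is upper semi-continuous. ∎

**THEOREM 3.** *Every ample family is a test family.*

*Proof.* Let $G$ be ample, let $u$ be $G$-subharmonic on $\Omega$, and fix $x_0\in\Omega$. Choose $P_1,\dots,P_q\in G$ which span $\mathbb R^n$. On a product of small balls about the origins of the $P_i$, the function
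$$v(y_1,\dots,y_q)=u(x_0+y_1+\dots+y_q)$$
is separately subharmonic. If $T$ is a linear right inverse of the addition map $P_1\times\dots\times P_q\to\mathbb R^n$, then $u(x_0+x)=v(Tx)$ for small $x$. By Lemma 3, $u$ is Borel.

Conditions (a) and (b) of Theorem 2 hold because $u$ is subharmonic on $G$-planes. So $u$ is locally bounded above. After shrinking the balls, the second part of Lemma 3 shows that $v$ is upper semi-continuous. Hence so is $u$ at $x_0$. ∎

**COROLLARY 1.** *Let $G$ be ample. If a family of $G$-subharmonic functions on $\Omega$ is locally uniformly bounded above on each $G$-plane, then it is locally uniformly bounded above on $\Omega$.*

*Proof.* Otherwise a countable subfamily violates the conclusion. Its supremum is Borel and satisfies (a) and (b), contrary to Theorem 2. ∎

We turn to families which fail. As in [W], we add up functions supported by thin sets. Here they must be subharmonic along a whole hypersurface of directions.

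**PROPOSITION 2.** *Let $V\subset\mathbb R^n$ be a subspace of dimension $n-k$ and let $e_0\in V$ be a unit vector. Let $G_0$ consist of all $k$-planes $P$ such that $P\cap V$ contains a unit vector $e$ with $\langle e,e_0\rangle\ge\frac12$. Then there is $u:B\to[0,\infty)$ which is $C^\infty$ and subharmonic on every $G_0$-plane, but unbounded near $0$.*

*Proof.* Identify $W=V^\perp$ isometrically with $\mathbb R^k$, and let $Q$ be the orthogonal projection onto $W$. For $j\ge2$ put
$$w_j=(j^{-1},j^{-2},\dots,j^{-k})\in W,\qquad\tau_j(x)=j^{-2k-2}-|Qx-w_j|^2 .$$
Let $h(x)=2-\langle x,e_0\rangle$, so that $1<h<3$ on $B$, and let $N=24k+30$. Define
$$f_j=\exp(-Nh/\tau_j)\ \text{ where }\tau_j>0,\qquad f_j=0\ \text{ elsewhere}.$$
Then $f_j\in C^\infty(B)$.

We claim that $\Delta_Pf_j\ge0$ for $P\in G_0$, where $\Delta_P$ is the Laplacian along $P$. All derivatives of $f_j$ vanish where $\tau_j\le0$. So write $\tau=\tau_j$ and consider a point with $0<\tau\le1$. Put $g=-h/\tau$ and $\alpha=|\Pi_P\nabla g|$. We have
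$$\nabla g=e_0/\tau+h\nabla\tau/\tau^2 .$$
Let $e\in P\cap V$ be as in the statement. It is orthogonal to $\nabla\tau\in W$, so
$$\alpha\ge\langle\nabla g,e\rangle\ge\frac1{2\tau}\ge\frac12,\qquad\frac{h|\Pi_P\nabla\tau|}{\tau^2}\le\alpha+\frac1\tau\le3\alpha .$$
Since $\Delta_P\tau\ge-2k$, it follows that
$$\Delta_Pg=-\frac{2\langle e_0,\Pi_P\nabla\tau\rangle}{\tau^2}+\frac{h\Delta_P\tau}{\tau^2}-\frac{2h|\Pi_P\nabla\tau|^2}{\tau^3}\ge-(12+24k+18)\alpha^2=-N\alpha^2 .$$
Thus $\Delta_Pf_j=Nf_j(\Delta_Pg+N\alpha^2)\ge0$, as claimed.

Since $Qe=0$, the image of a $G_0$-plane under $Q$ lies in an affine hyperplane $\{\ell=0\}$ of $W$. Now $\ell(w_j)$ is a nonzero polynomial in $1/j$ of degree at most $k$. So for large $j$ the distance from $w_j$ to this hyperplane is at least $cj^{-k}$, with $c>0$. This eventually exceeds $j^{-k-1}$. Therefore all but finitely many $f_j$ vanish identically on the given plane.

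It follows that $u=\sum_{j\ge2}j\,f_j/f_j(w_j)$ is finite, and is $C^\infty$ and subharmonic on every $G_0$-plane. But $u(w_j)\ge j$ and $w_j\to0$. ∎

We can now prove statement (4).

**THEOREM 4.** *Let $M$ be isotropic. Every Borel set $G\subset M$ with $\dim G>\dim M-1$ is a test family. There is a compact $G\subset M$ with $\dim G=\dim M-1$ which is not a test family, even for functions that are $C^\infty$ on all $G$-planes.*

*Proof.* The first assertion follows from Proposition 1 and Theorem 3.

For the second, write $M=HP_0$. Choose an orthonormal basis $b_1,\dots,b_n$ whose first $k$ vectors span $P_0$. Let $V$ be spanned by $b_1,b_{k+2},\dots,b_n$, and let $e_0=b_1$.

Each plane $P$ near $P_0$ is the graph of a linear map $T_P:P_0\to P_0^\perp$. Put $F(P)=\langle T_Pb_1,b_{k+1}\rangle$. If $F(P)=0$, then $b_1+T_Pb_1\in P\cap V$. Hence all zeros of $F$ near $P_0$ belong to the family $G_0$ of Proposition 2.

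As $H$ is transitive on the sphere, its Lie algebra contains an $X$ with $Xb_1=b_{k+1}$. Then
$$\frac d{d\theta}F(e^{\theta X}P_0)\Big|_{\theta=0}=\langle Xb_1,b_{k+1}\rangle=1 .$$
So near $P_0$ the zeros of $F$ in $M$ form a submanifold of dimension $\dim M-1$. Take for $G$ a small compact neighbourhood of $P_0$ in this submanifold, and apply Proposition 2. ∎

*Remark.* Theorem 4 gives the best possible condition in terms of dimension, but it does not characterize test families. For $k=1$, any $n$ independent lines form one, by Lemma 3 and because a separately convex function on a box is bounded above by its values at the vertices. We do not know whether a finite family of complex lines in $\mathbb C^2$ can be a test family.

## 4. *Fréchet Spaces*

In infinite dimensions some measurability is necessary, as the modulus of a discontinuous linear functional shows. The next theorem is the complex counterpart of (1). It is also a subharmonic analogue of Zorn's theorem [Z] that Gâteaux holomorphic functions with the Baire property on Banach spaces are continuous.

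**THEOREM 5.** *Let $\Omega$ be open in a complex Fréchet space $E$. Let $u:\Omega\to[-\infty,\infty)$ be Borel, and subharmonic on $\Omega\cap L$ for every affine complex line $L$. Then $u$ is upper semi-continuous, hence plurisubharmonic.*

We use an estimate for hulls of circled sets which goes back to Alexander [Al] and to Sibony and Wong [SW]. Let $\mathbb D$ be the open unit disc.

**LEMMA 4.** *Let $v$ be plurisubharmonic on $\mathbb D^2$, let $0<r<1$, and let $S\subset\bar{\mathbb D}$ be compact with area at least $\pi/4$. If $v\le c$ on $K=\{(\lambda,\lambda\sigma):|\lambda|\le r,\ \sigma\in S\}$, then $v(0,w)\le c$ for $|w|<r/2$.*

*Proof.* By Pólya's area inequality, $S$ has logarithmic capacity at least $\frac12$. Hence every monic polynomial of degree $l$ has maximum modulus at least $2^{-l}$ on $S$ [R, Sections 5.3, 5.5].

Let $p$ be a polynomial with $|p|\le1$ on $K$. By Cauchy's inequalities, its homogeneous parts satisfy $|p_l|\le1$ on $K$. The coefficient of $\sigma^l$ in $p_l(r,r\sigma)$ is $p_l(0,r)$, so $|p_l(0,r)|\le2^l$. Summing over $l$, we find
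$$|p(0,w)|\le(1-2|w|/r)^{-1}\qquad(|w|<r/2).$$
Applying this to the powers of $p$ gives $|p(0,w)|\le1$. Thus $(0,w)$ lies in the polynomial hull of $K$, which is its holomorphic hull in $\mathbb D^2$. In a pseudoconvex domain, the holomorphic and plurisubharmonic hulls of a compact set coincide [H, Theorem 4.3.4]. ∎

*Proof of Theorem 5.* Suppose $u$ is not upper semi-continuous at a point, which we take to be $0$. Then there are a real $c>u(0)$ and a sequence $x_j\to0$ with $u(x_j)>c$.

Let $U_1\supset U_2\supset\cdots$ be a base of closed absolutely convex neighbourhoods of $0$, with $2U_1\subset\Omega$. Passing to a subsequence, we may assume that $y_j=jx_j\in2^{-j}U_j$. By completeness,
$$a(\zeta)=\sum_j\zeta_jy_j$$
defines a continuous map $\bar{\mathbb D}^{\mathbb N}\to U_1$. We give $\bar{\mathbb D}^{\mathbb N}$ the product $\nu$ of the normalized area measures. For $0<\rho\le1$ let
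$$Z_\rho=\{\zeta:u(\lambda a(\zeta))\le c\ \text{ for all }|\lambda|<\rho\}.$$
By the mean value inequality, "all" may be replaced by "almost all". Hence $Z_\rho$ is Borel, by Fubini's theorem. Since $u$ is upper semi-continuous on each line through $0$, the sets $Z_\rho$ increase to the whole space as $\rho\to0$. Fix $\rho$ with $\nu(Z_\rho)>\frac14$, and then fix $j>4/\rho$.

By Fubini's theorem we can fix the coordinates $\zeta_i$, $i\ne j$, so that the corresponding section of $Z_\rho$ contains a compact set $S$ of area at least $\pi/4$. Put $b=\sum_{i\ne j}\zeta_iy_i$ and
$$v(z,w)=u(zb+wy_j),\qquad(z,w)\in\mathbb D^2 .$$
This function is subharmonic on all complex lines, so it is plurisubharmonic by Theorem 4. It satisfies the hypothesis of Lemma 4 with $r=\rho/2$. Therefore $u(x_j)=v(0,1/j)\le c$, a contradiction. ∎

Completeness cannot be omitted. On the space of finitely supported sequences with the supremum norm, $\sum_jj|x_j|$ is Borel and convex, but unbounded near $0$. Our last example shows that a Borel majorant, which is what is assumed in (1), cannot replace the measurability of $u$.

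**EXAMPLE 2.** Let $\Omega$ be the open unit ball of an infinite-dimensional complex Banach space. We construct $u:\Omega\to[-1,0]$ which is continuous and plurisubharmonic on every finite-dimensional section, but not upper semi-continuous at $0$.

Let $(e_i)_{i\in I}$ be a Hamel basis of unit vectors, with coordinates $x_i$. For a nonempty finite $T\subset I$, of cardinality $|T|$, put
$$p_T(x)=\prod_{i\in T}|x_i|,\qquad q_T(x)=\sum_{i\notin T}|x_i| .$$
If $x\in\Omega$ and $q_T(x)\le1$, then $\|\sum_{i\in T}x_ie_i\|\le2$. So there is a constant $C_T>0$ with $p_T(x)\le C_T$ for all such $x$. We set
$$f_T=\delta_T\log(p_T/C_T)-2^{-|T|},$$
choosing $\delta_T>0$ by induction on $|T|$. Once $\delta_T$ is chosen, there is $c_T>0$ such that $f_T\ge-1$ implies $p_T\ge c_T$. Let $\theta_T$ be the least of $|T|^{-2|T|}$ and the numbers $2^{-|T|^2}c_{T'}$, $\emptyset\ne T'\subsetneq T$. We take $\delta_T$ so small that
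$$p_T(x)\ge\theta_T\quad\text{implies}\quad f_T(x)>-2^{1-|T|}.$$
Now define
$$u(x)=\max\big(\{-1\}\cup\{f_T(x):q_T(x)<1\}\big).$$
On the span $E_0$ of finitely many $e_i$, only finitely many $f_T$ differ from $-\infty$. So the maximum exists, and $-1\le u\le0$.

Fix $x\in\Omega\cap E_0$. We show that a set $T$ with $q_T(x)=1$ does not contribute to the maximum near $x$ in $E_0$. This is clear if $f_T(x)<-1$. Otherwise $p_T(x)\ge c_T$. Arrange the nonzero $|x_i|$, $i\notin T$, in decreasing order. Their sum is $1$, so for some $l$ the $l$th of them is at least $2^{-l}$. Let $T^*$ consist of $T$ and the indices of the first $l$ terms. Then $q_{T^*}(x)<1$ and $p_{T^*}(x)\ge2^{-l^2}c_T\ge\theta_{T^*}$, whence
$$f_{T^*}(x)>-2^{1-|T^*|}\ge-2^{-|T|}\ge f_T(x).$$
The inequalities $q_{T^*}<1$ and $f_{T^*}>f_T$ persist near $x$ in $E_0$, which proves the assertion.

Near $x$ in $E_0$, the function $u$ is therefore the maximum of $-1$ and a fixed finite set of functions $f_T$. So it is continuous and plurisubharmonic there. Finally, $u(0)=-1$. For $|T|\ge2$, however, the point $x^T=|T|^{-2}\sum_{i\in T}e_i$ has norm at most $1/|T|$, and $u(x^T)>-2^{1-|T|}$. Hence $\limsup_{x\to0}u(x)=0$.
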